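# Balanced Representation in School Choice with Multiple Schools: Existence and Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Yokoo proved that a single school has exactly one way of selecting students that satisfies non-wastefulness, maximal diversity, balanced representation and justified envy-freeness. Their choice function is not substitutable, and their theorem gives no guarantee for a market with several schools. We extend its existence part to any number $m$ of schools, judging each school against the students who weakly prefer it to their assignment.

Every market has a matching in which capacities, non-wastefulness and maximal diversity hold exactly, while the other two properties hold up to $m-1$ applicants per type combination. For $m=1$ this is the outcome of Sun and Yokoo, and for every $m$ the number $m-1$ is the best possible. If each school may add one seat per type combination, the error can be bounded by $O(\sqrt L)$, where $L$ is the length of the longest preference list. No constant number of extra seats gives a better order. Finding either kind of matching is PPAD-hard.

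## 1 Introduction

Many admission systems reserve seats for students of certain types, and a student often qualifies for several reserves. Under the one-to-one convention she fills only one of them. Smart reserves [Sönmez and Yenmez, 2022; Aziz and Sun, 2021] use such seats as fully as possible, but they can shut out every student with a particular combination of types.

Sun and Yokoo [2025] proposed *balanced representation* as a remedy. Call the students with a given combination of types a *group*. Among the selections that use the reserves best, a school should maximize the smallest fraction of applicants admitted from any group. Their main theorem states that exactly one choice function combines this requirement with non-wastefulness, maximal diversity and justified envy-freeness.

That theorem concerns one school with a given set of applicants. In a market, the applicants to one school depend on the rejections made by the others, and each rejected applicant raises the claim of her group at the next school on her list. Sun and Yokoo show that their choice function violates substitutability, so the usual guarantee for deferred acceptance does not apply. They do not determine how far the four properties can be met at all schools together.

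We answer this question. A school is balanced *up to $k$ applicants* if each group reaches the max-min ratio of the true applicant pool once $k$ of its own applicants are discounted. Justified envy-freeness is relaxed in a similar way, and $k=0$ gives the original properties. There are four contributions.

First, every market with $m$ schools has a matching that satisfies capacities, non-wastefulness and maximal diversity exactly, and the other two properties up to $m-1$ applicants (Theorem 1). The bound does not depend on the numbers of students, types, groups or ranks.

Second, the bound $m-1$ is optimal for every $m$, even with two groups and lists of length at most three (Theorem 2).

Third, one extra seat per group at each school removes the dependence on $m$. With lists of length at most $L$, the regular seats can then be filled so that the same guarantee holds up to $O(\sqrt L)$ applicants (Theorem 3). This order is optimal for any constant number of extra seats (Theorem 4).

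Fourth, our existence proofs use a fixed point theorem, and we show that finding the matchings is PPAD-hard (Theorem 5).

## 2 Related Work

The closest work is Sun and Yokoo [2025], from which we take the model, the four properties and the flow network on groups and types. Echenique, Mekonnen and Yenmez [2026] characterize greedy choice rules for general distributional preferences, and Doğan, Imamura and Yenmez [2026] study overlapping reserves without a common priority. Those objectives evaluate the set of admitted students. Balanced representation also depends on the rejected applicants, so the comparison between two admitted sets can reverse when the pool changes.

Fixed point formulations of stability appear in Fleiner [2003] and Hatfield and Milgrom [2005]. Che, Kim and Kojima [2019] use a topological fixed point to handle complementarities in a continuum economy, and our Lemma 3 follows that approach. Rounding a fractional stable outcome is the method of Nguyen and Vohra [2018, 2019], and Song, Nguyen and Lin [2026] apply it to committee preferences. The proportions in Nguyen and Vohra [2019] are prescribed shares of the admitted class, whereas ours are determined by the matching itself. Csáji [2026] proves PPAD-hardness of near-feasible matching with couples by replicating agents, as we do in a different setting.

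We also borrow several tools. Relaxations of the form "up to $k$" are familiar from fair division [Budish, 2011], and our balance gains truncate Adams's apportionment method [Balinski and Young, 1982]. Writing a fractional assignment as a lottery over its roundings follows Budish, Che, Kojima and Milgrom [2013]. Rounding one binary digit at a time follows Lovász, Spencer and Vesztergombi [1986]. The square root in Theorem 3 relies on the proof of the Komlós conjecture by Guo, Fang and Lu [2026], and Theorem 4 adapts the Hadamard matrix lower bound for discrepancy (see Spencer [1985]).

## 3 Model

A *market* has a set $S$ of $n$ students, a set $C$ of $m$ schools and a set $T$ of types. Each student has a set of types, which includes the general type $t_0$. Students with the same set of types form a *group*. We write $U$ for the set of groups, $U(s)$ for the group of $s$, and $X_u$ for the members of group $u$ in a set $X\subseteq S$. We abbreviate $(X\cup\{s\})\setminus\{s'\}$ to $X+s-s'$, and $\max(a,0)$ to $a^+$.

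Student $s$ lists at most $L$ schools in a strict order $\succ_s$, followed by the option $\emptyset$ of being unmatched. School $c$ has a capacity $q_c\ge1$, a strict priority order $\succ_c$ on $S$, and $\eta^j_{c,t}$ seats of type $t$ and rank $j\in\{1,\dots,r\}$. These include $q_c$ general seats of the last rank $r$. A student may occupy one seat of any of her types.

A *matching* $\mu$ sends each student to a school on her list or to $\emptyset$, and $\mu(c)$ is the set sent to $c$. Capacities will be imposed through the properties below. The *pool* of $c$ is

$$D_c(\mu)=\{s\in S: s\text{ lists }c\text{ and }c\succeq_s\mu(s)\}.$$

These are the students who apply to $c$ if everyone goes down her list until she reaches her assignment.

Now fix one school and drop its index. The *signature* of an assignment of students to seats lists the numbers of occupied seats of ranks $1,\dots,r$.

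**Definition 1 (Non-wastefulness and Maximal Diversity).** A set $A\subseteq D$ is *diverse* for the pool $D$ if $|A|=\min(q,|D|)$ and $A$ can be seated with the lexicographically largest signature attainable by that many students of $D$.

**Definition 2 (Max-min Ratio).** Let $\alpha(\emptyset)=1$, and for $D\ne\emptyset$ let

$$\alpha(D)=\max_{A\text{ diverse for }D}\ \min_{u:D_u\neq\emptyset}\frac{|A_u|}{|D_u|}.$$

A diverse set $A$ is *balanced* if $|A_u|\ge\alpha(D)|D_u|$ for all $u$.

Both definitions depend only on the numbers $|A_u|$ and $|D_u|$. We call this fact *symmetry*. If there are two groups, all seats are general and $|D|\ge q$, then

$$\alpha(D)\ge (q-1)/|D|, \tag{1}$$

because rounding up the two numbers $(q-1)|D_u|/|D|$ uses at most $q$ seats.

**Example 1.** Each of two groups has four students $e,a,e',a'$, ranked in this order by both schools. School $c_0$ has three general seats. School $c_1$ has capacity two and reserves one seat for each group. Students $e,e'$ list only $c_0$, student $a$ lists $c_0,c_1$, and student $a'$ lists $c_1,c_0$.

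Suppose both schools admit diverse sets and follow priorities within groups. One group has at least two seats at $c_0$, and it has three applicants there. In the other group, $a$ is rejected and displaces $a'$ from $c_1$, so this group has four applicants at $c_0$. Its ratio is at most $1/4$, although the max-min ratio is $1/3$. Exact balance is therefore impossible already with two schools.

## 4 Graph Structure

We refine the network of Sun and Yokoo so that it also records priorities and balance.

### 4.1 Flow Network of a School

The network $F(z,w)$ has two parameters. The vector $z\in[0,1]^S$ gives the availability of each student. The vector $w\in\prod_u[0,|S_u|]$ estimates the number of applicants from each group.

By symmetry, $\alpha$ is a function on the integer points of this box. Let $\beta(w)$ be the expected value of $\alpha$ when each $w_u$ is independently rounded up or down with mean $w_u$. Then $\beta$ is continuous. Put

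$$g_u(j)=\Big(\beta(w)-\frac{j}{\max(1,w_u)}\Big)^+\qquad(j=0,\dots,n-1).$$

Fix numbers $p_s\in(0,1/n^2)$ with $p_s>p_{s'}$ whenever $s\succ s'$. The nodes are a hub $o$, two nodes $u,u'$ for each group, one node for each type, and a node $Q$.

| Arcs | Capacity | Gain per unit |
|---|---|---|
| $o\to U(s)$, one for each student $s$ | $z_s$ | $p_s$ |
| $u\to u'$, one for each $j=0,\dots,n-1$ | $1$ | $g_u(j)$ |
| $u'\to t$, for each type $t$ of group $u$ | $n$ | $0$ |
| $t\to Q$, one for each rank $j$ | $\eta_t^j$ | $(2n+1)(r+1-j)$ |
| $Q\to o$ | $q$ | $0$ |

A feasible circulation is *optimal* if it maximizes the total gain. We use three standard facts [Ahuja, Magnanti and Orlin, 1993].

- **(F1)** A feasible circulation is optimal if and only if its residual network has no cycle of positive gain.
- **(F2)** A polytope of circulations with integer bounds on the arcs has integer vertices.
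- **(F3)** For integer circulations $f,f'$, the difference $f'-f$ is a sum of unit flows around simple cycles, each of which moves every arc that it uses from $f$ towards $f'$. Adding any subfamily of these cycles to $f$ gives a circulation that lies between $f$ and $f'$ on every arc.

### 4.2 Structure of Diverse Sets

Let $z=\mathbf 1_D$. An integer circulation *admits* the students whose arcs it uses, and it describes a way of seating them. Its *rank score* is the sum of $r+1-j$ over the occupied seats, where $j$ is the rank of the seat.

The sets of at most $q$ seats that $D$ can fill form a truncated transversal matroid of rank $\min(q,|D|)$. By the matroid greedy theorem, its independent sets of maximum score are exactly its bases of largest signature. Hence the diverse sets are exactly the sets admitted by integer circulations of maximum rank score, as in Theorem 1 of Sun and Yokoo.

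**Lemma 1.** *Let $D$ be a nonempty pool.*

*(a) If $A,B$ are diverse for $D$ and $|A_u|<|B_u|$, then there is a group $v$ with $|A_v|>|B_v|$ such that $A+s-s'$ is diverse for all $s\in D_u\setminus A$ and $s'\in A_v$.*

*(b) If $D'\subseteq D$ and every nonempty $D_u$ has at least $N$ members, then*

$$\alpha(D)\le\alpha(D')\le\alpha(D)+2|D\setminus D'|/N.$$

*Proof.* A simple cycle visits $o$ at most once. It therefore adds at most one student and drops at most one student.

(a) By symmetry, assume that $A_v$ and $B_v$ are nested for every $v$. Take circulations $f,f'$ of maximum rank score admitting $A,B$, and apply (F3). No cycle raises the score, and the total change is zero, so every cycle preserves it. Some cycle adds a member of $B_u\setminus A$. Since $|A|=|B|$, this cycle avoids the arc $Q\to o$, so it drops a member of $A\setminus B$. Her group $v$ has $|A_v|>|B_v|$, and symmetry gives the claim.

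(b) The case $D'=\emptyset$ is immediate. Otherwise let $B'$ be balanced for $D'$ and $B$ balanced for $D$. By symmetry, assume that $|B_u\cap D'|=\min(|B_u|,|D'_u|)$ for all $u$. Take circulations $f,f'$ admitting $B',B$, each of maximum rank score for its own pool, and apply (F3).

Call a cycle *new* if it adds a member of $D\setminus D'$, and *old* otherwise. An old cycle can be added to $f$ within the pool $D'$, and subtracted from $f'$ within the pool $D$. It therefore preserves the score.

Adding all old cycles to $f$ gives a diverse set for $D'$. The same circulation is $f'$ minus all new cycles, so it admits every member of $B\cap D'$. This proves $\alpha(D')\ge\alpha(D)$.

Adding all new cycles to $f$ gives a diverse set for $D$. There are at most $d=|D\setminus D'|$ new cycles, so this set has at least $|B'_u|-d\ge\alpha(D')|D_u|-2d$ members of each group $u$. This proves the other inequality. ∎

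## 5 Desirable Properties of a Matching

Let $k\ge0$ be an integer. Write $\alpha^k(D)$ for the max-min ratio of the pool obtained by deleting $\min(k,|D_u|)$ members of each group $u$ from $D$.

**Definition 3 (Balanced Representation up to $k$).** A set $A\subseteq D$ is *balanced up to $k$ applicants* if

$$|A_u|\ge\alpha(D)\,(|D_u|-k)\quad\text{for every group }u.$$

**Definition 4 (Justified Envy-freeness up to $k$).** A set $A\subseteq D$ *respects priorities within groups* if each $A_u$ consists of the highest-priority members of $D_u$. A diverse set $A$ is *justified envy-free up to $k$ applicants* if it respects priorities within groups and there are no $s\in D\setminus A$ and $s'\in A$ such that

1. $s\succ s'$,
2. $A+s-s'$ is diverse, and
3. $|A_v|-1\ge\alpha^k(D)\,|D_v|$, where $v=U(s')$.

**Definition 5 (Admissibility).** A set is *$k$-admissible* for $D$ if it is diverse and satisfies Definitions 3 and 4. A matching $\mu$ is *$k$-admissible* if $\mu(c)$ is $k$-admissible for $D_c(\mu)$ at every school $c$.

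For $k=0$ these are the four properties of Sun and Yokoo. Indeed, a diverse set $A+s-s'$ obtained from a balanced set $A$ is balanced exactly when $U(s)=U(s')$ or condition 3 holds with $k=0$. With one group and only general seats, the $0$-admissible matchings are the ordinary stable matchings.

The relaxation is small when groups are large. Suppose every group present has at least $N$ applicants. Then Definition 3 gives each of them a ratio of at least $\alpha(D)-k/N$. By Lemma 1(b), the threshold $\alpha^k(D)$ in Definition 4 is at most $\alpha(D)+2k|U|/N$.

Example 1 shows that balance has to be relaxed. The next example shows that justified envy-freeness has to be relaxed with it.

**Example 2.** Fix $k$ and let $N=k+2$. Apart from $t_0$, group $u_0$ has no type, $u_1$ has type $t_1$, and $u_2$ has types $t_1,t_2$. School $c_0$ has capacity $6N+1$, has $6N$ rank-one seats of type $t_1$, and ranks $u_2$ above $u_1$. It is the first choice of two students of $u_0$ and of $6N$ students from each of $u_1,u_2$. Among them, only the $4N$-th student $a$ of $u_2$ lists a second school, $c_1$. That school has capacity one and a rank-one seat of type $t_1$. A third student $a'$ of $u_0$ lists $c_1,c_0$.

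Suppose both schools admit diverse sets and respect priorities within groups. If $a$ attends $c_0$, then $a'$ attends $c_1$, and the max-min ratio at $c_0$ is $1/2$. Group $u_1$ has at most $2N+1<(6N-k)/2$ seats, so balance up to $k$ fails. Otherwise $a$ attends $c_1$, student $a'$ joins the pool of $c_0$, and the ratio is $1/3$. Group $u_1$ now has at least $2N+1$ seats, so $a$ can replace one of its members, and justified envy-freeness up to $0$ fails.

The network yields all four properties once its estimate of the pool is accurate.

**Lemma 2.** *Suppose that*

$$(|D_u|-k)^+\le w_u\le|D_u|\quad\text{for all }u. \tag{2}$$

*Then the set $A$ admitted by any optimal integer circulation of $F(\mathbf 1_D,w)$ is $k$-admissible for $D$.*

*Proof.* Write $\alpha=\alpha(D)$ and $\beta=\beta(w)$. Every rounding of $w$ also satisfies (2), so Lemma 1(b) gives $\alpha\le\beta\le\alpha^k(D)$.

**Non-wastefulness and maximal diversity.** The gains $p_s$ and $g_u(j)$ contribute between $0$ and $2n$ in total, while one unit of rank score contributes $2n+1$. Thus the circulation has maximum rank score, and $A$ is diverse. Since each $g_u$ is nonincreasing, $A$ maximizes

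$$\sum_{s\in A}p_s+\sum_u\sum_{j<|A_u|}g_u(j)$$

among diverse sets. In particular, it respects priorities within groups. Moreover, if $A+s-s'$ is diverse with $s\in D_u\setminus A$, $s'\in A_v$ and $u\ne v$, then

$$p_s-p_{s'}+g_u(|A_u|)-g_v(|A_v|-1)\le0. \tag{3}$$

**Balanced representation.** Suppose $|A_u|<\alpha(|D_u|-k)$. Then $w_u\ge|D_u|-k\ge1$. Distinct fractions with denominators at most $n$ differ by at least $1/n^2$, so

$$\frac{|A_u|}{w_u}\le\frac{|A_u|}{|D_u|-k}\le\alpha-\frac1{n^2}.$$

Hence $g_u(|A_u|)\ge\beta-\alpha+1/n^2$.

Let $B$ be balanced. Then $|A_u|<|B_u|$, and Lemma 1(a) supplies an exchange with a group $v$ for which

$$|A_v|-1\ge|B_v|\ge\alpha|D_v|\ge\alpha\max(1,w_v).$$

Hence $g_v(|A_v|-1)\le\beta-\alpha$. As $p_s-p_{s'}>-1/n^2$, this contradicts (3).

**Justified envy-freeness.** Suppose $s,s'$ meet the three conditions of Definition 4. They lie in different groups, because $A$ respects priorities within groups. Condition 3 gives $(|A_v|-1)/\max(1,w_v)\ge\alpha^k(D)\ge\beta$, so $g_v(|A_v|-1)=0$. As $p_s>p_{s'}$, this contradicts (3). ∎

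For completeness, we derive the single-school theorem from these lemmas.

**Proposition 1 (Sun and Yokoo).** *Every pool has exactly one $0$-admissible set.*

*Proof.* Existence follows from (F2) and Lemma 2 with $w_u=|D_u|$. Suppose $A\ne B$ are both $0$-admissible. Let $s$ be the highest-priority student in exactly one of them, say $s\in B_u\setminus A$. Both sets respect priorities within groups, so $|A_u|<|B_u|$. Take $v$ from Lemma 1(a) and $s'\in A_v\setminus B$. Then $s\succ s'$, the set $A+s-s'$ is diverse, and $|A_v|-1\ge|B_v|\ge\alpha(D)|D_v|$. This contradicts Definition 4. ∎

## 6 Design of a Matching for Multiple Schools

We first find fractional admissions that are consistent with the pools they create. We then round them so that (2) holds at every school.

### 6.1 Fractional Outcomes

**Definition 6 (Fractional Outcome).** A *fractional outcome* consists of a probability distribution $x_s$ on the list of each student $s$ together with $\emptyset$, and of an estimate $w_c$ and a circulation $f_c$ for each school $c$. Let $y_{sc}$ be the flow of $f_c$ on the arc of $s$. Put

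$$z_{sc}=\sum_{c':\,c\,\succeq_s c'}x_{sc'},$$

where the sum includes $c'=\emptyset$, and put $x_{sc}=z_{sc}=0$ if $s$ does not list $c$. We require that $y_{sc}\le x_{sc}$ and that $f_c$ be optimal in $F_c(z_c,w_c)$.

The arcs of students in one group are parallel, so optimality implies

$$U(s')=U(s),\quad s'\succ_c s,\quad y_{sc}>0\quad\Longrightarrow\quad y_{s'c}=z_{s'c}. \tag{4}$$

Optimality also survives limits. Suppose optimal circulations and their parameters $(z,w)$ converge. The limit is feasible. A residual cycle of positive gain at the limit is described by strict inequalities, so it would also be present near the limit, contrary to (F1).

**Lemma 3.** *Let $\lambda\ge1$, and let $\omega:[0,1]^S\to\prod_u[0,|S_u|]$ be continuous. There is a fractional outcome with $w_c=\omega(z_c)$ and $x_{sc}=\min(z_{sc},\lambda y_{sc})$ for all $s$ and $c$.*

*Proof.* Consider the profiles $(f_c)_{c\in C}$ of circulations that are feasible when all availabilities equal one. They form a nonempty polytope. Given a profile, define

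$$z_{sc}=\Big(1-\lambda\sum_{c'\succ_s c}y_{sc'}\Big)^+$$

if $s$ lists $c$, and $z_{sc}=0$ otherwise. Map the profile to the product over $c$ of the sets of optimal circulations in $F_c(z_c,\omega(z_c))$. This correspondence has nonempty convex values, and its graph is closed by the preceding paragraph. Kakutani's theorem gives a fixed point.

At the fixed point, set $x_{sc}=\min(z_{sc},\lambda y_{sc})$ and $x_{s\emptyset}=1-\sum_cx_{sc}$. Along the list of $s$, availability starts at one, falls by exactly $x_{sc}$ after school $c$, and stays nonnegative. Hence $x_s$ is a distribution, and $z$ agrees with Definition 6. Finally, $y_{sc}\le z_{sc}$ and $\lambda\ge1$ give $y_{sc}\le x_{sc}$. ∎

### 6.2 Rounding

A fractional outcome defines a circulation $h$ in a *market network*. Identify the hubs of all schools. For each student $s$, add a node $s$ and an arc $o\to s$ with flow one. Three kinds of arcs leave $s$:

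- a *regular arc* for each listed school $c$, which replaces her arc in $F_c$, has the same head, and carries $y_{sc}$;
- an *extra arc* to $o$ for each listed school $c$, carrying $x_{sc}-y_{sc}$;
- an arc to $o$ for the option $\emptyset$, carrying $x_{s\emptyset}$.

A *rounding* is an integer circulation $\bar h$ with $\lfloor h\rfloor\le\bar h\le\lceil h\rceil$ on every arc. It sends each student along one outgoing arc, and so defines a matching $\mu$. Let $A_c\subseteq\mu(c)$ be the set of students who use their regular arc for $c$.

**Lemma 4.** *In every rounding, $y_{sc}<z_{sc}$ for all $s\in D_c(\mu)\setminus A_c$. If $w_c$ satisfies (2) for the pool $D_c(\mu)$, then $A_c$ is $k$-admissible for that pool.*

*Proof.* The number $z_{sc}$ is the total flow of $h$ on the arcs of $s$ for $c$ and for worse options. A student in $D_c(\mu)\setminus A_c$ uses one of these arcs, other than her regular arc for $c$. That arc has positive flow in $h$, so $y_{sc}<z_{sc}$.

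The rounding induces a feasible integer circulation $\bar f_c$ in $F_c(\mathbf 1_{D_c(\mu)},w_c)$. We check that each of its residual arcs is also residual for $f_c$ in $F_c(z_c,w_c)$. An arc with positive flow in $\bar f_c$ has positive flow in $f_c$. A student arc that is unsaturated in $\bar f_c$ is unsaturated in $f_c$, by the first claim. The same holds for every other arc, because its capacity is an unchanged integer.

The two networks have the same gains, so $\bar f_c$ is optimal by (F1). Lemma 2 now applies. ∎

### 6.3 The Optimal Guarantee

**Theorem 1.** *Every market with $m$ schools has an $(m-1)$-admissible matching. Thus, relative to its pool, every school satisfies its capacity, non-wastefulness and maximal diversity exactly, and satisfies balanced representation and justified envy-freeness up to $m-1$ applicants.*

*Proof.* We let each school count only the students who are almost certain to apply. Put $\phi(a)=(1-2nm(1-a))^+$, and apply Lemma 3 with

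$$\lambda=1,\qquad\omega_u(z)=\sum_{s\in S_u}\phi(z_s).$$

Then $x_{sc}=y_{sc}$. The extra arcs carry no flow, so $A_c=\mu(c)$ in every rounding. By Lemma 4, it suffices to find a rounding that satisfies (2) with $k=m-1$ at every school.

**The estimate is not too large.** By (F2), $h$ is the mean of a random rounding, in which $s\in D_c(\mu)$ with probability $z_{sc}$. If $\phi(z_{sc})>0$, this probability exceeds $1-1/(2nm)$. A union bound over the pairs $(s,c)$ gives a rounding in which $s\in D_c(\mu)$ whenever $\phi(z_{sc})>0$. Fix this rounding. Since $\phi\le1$, we have $w_{c,u}\le|D_c(\mu)_u|$.

**The estimate is not too small.** A student with $z_{sc}=0$ is outside the pool, and a student with $z_{sc}=1$ contributes one to the estimate. Hence

$$|D_c(\mu)_u|-w_{c,u}\le|\{s\in S_u:0<z_{sc}<1\}|.$$

For each student $s$ counted on the right, there is a school $c'\succ_s c$ with $y_{sc'}>0$. Moreover $z_{sc'}-y_{sc'}\ge z_{sc}>0$. By (4), each school $c'$ has at most one student of group $u$ with $0<y_{sc'}<z_{sc'}$. There are $m-1$ schools other than $c$, so the right side is at most $m-1$. ∎

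For $m=1$, Proposition 1 shows that this matching is the outcome of Sun and Yokoo. For larger $m$ the bound cannot be lowered, even if envy between groups is ignored.

**Theorem 2.** *For every $m\ge2$ there is a market with $m$ schools, two groups and lists of length at most three with the following property. If every school admits a diverse set that respects priorities within groups and is balanced up to $k$ applicants, then $k\ge m-1$.*

*Proof.* Each of the two groups has its own type. School $c_0$ has three general seats. Each of $c_1,\dots,c_{m-1}$ has capacity two and one rank-one seat for each of the two types.

The groups are built alike. In each, $m+1$ students list $c_0$ first, and $c_0$ ranks them above the rest of the group. The second of them in priority, $a_0$, lists $c_1$ next, and the others list nothing else. There are also students $a_1,\dots,a_{m-1}$, where $a_i$ lists $c_i,c_0,c_{i+1}$, with the last entry omitted for $i=m-1$. School $c_i$ ranks $a_{i-1}$ above $a_i$.

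Consider a matching as in the statement. Since $m+1\ge3$, no $a_i$ with $i\ge1$ attends $c_0$. Each $c_i$ with $i\ge1$ admits one student from each group, namely $a_{i-1}$ if she is in its pool and $a_i$ otherwise.

At $c_0$, one group $v$ has at least two seats and the other group $u$ has at most one. In group $v$, student $a_0$ attends $c_0$, and by induction each $a_i$ attends $c_i$. Thus $v$ has $m+1$ members in the pool of $c_0$. In group $u$, student $a_0$ is rejected, and by induction $a_{i-1}$ displaces $a_i$ from $c_i$ for each $i\ge1$. Thus $u$ has $2m$ members in that pool.

Giving one seat to $v$ and two to $u$ shows that the max-min ratio at $c_0$ is at least $1/(m+1)$. Balance for group $u$ then requires $1\ge(2m-k)/(m+1)$, that is, $k\ge m-1$. ∎

## 7 Design Based on Extra Seats

The loss in Theorem 2 comes from long chains of displacements. One extra seat per group is enough to cut them. We use two results on balancing finitely many real vectors $v_i$.

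- If $\|v_i\|_1\le1$ for all $i$, there are signs with $\|\sum_i\pm v_i\|_\infty\le2$ [Beck and Fiala, 1981].
- If $\|v_i\|_2\le1$ for all $i$, there are signs with $\|\sum_i\pm v_i\|_\infty\le3\sqrt{2\pi}$ [Guo, Fang and Lu, 2026, Theorem 1.1]. Karingula and Lovett [2026] give an elementary proof with a larger constant.

**Theorem 3.** *Suppose all lists have length at most $L$, and let*

$$K=\min\{4L,\ \lceil6\sqrt{2\pi L}\,\rceil\}.$$

*There are a matching $\mu$ and sets $A_c\subseteq\mu(c)$ such that, at every school $c$:*

1. *$A_c$ is $2K$-admissible for $D_c(\mu)$, under the original capacity and quotas;*
2. *each student in $\mu(c)\setminus A_c$ is the highest-priority member of her group in $D_c(\mu)\setminus A_c$.*

*In particular, each school uses at most one extra seat per group.*

*Proof.* Apply Lemma 3 with

$$\omega_u(z)=\Big(\sum_{s\in S_u}z_s-K\Big)^+$$

for $\lambda=1,2,\dots$, and pass to a convergent subsequence. The limit is a fractional outcome with $w_c=\omega(z_c)$. It has two further properties.

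(i) *Each student has $y_{sc}>0$ for at most one school.* If $y_{sc}>0$ in the limit, then eventually $\lambda y_{sc}\ge1$ along the subsequence. Thus $x_{sc}=z_{sc}$ in the limit, and $s$ has availability zero at all later schools.

(ii) *If $x_{sc}>0$, then $y_{s'c}=z_{s'c}$ for every $s'\succ_c s$ in the group of $s$.* Eventually $x_{sc}>0$ along the subsequence, which forces $y_{sc}>0$ there. The equality holds there by (4), and it passes to the limit.

**Extra seats.** Take any rounding, and suppose $s$ uses her extra arc for $c$. Then $x_{sc}>0$. By (ii) and Lemma 4, no higher-priority member of her group lies in $D_c(\mu)\setminus A_c$. Thus statement 2 holds for every rounding.

**Effect of one cycle on the pools.** Delete the arcs with zero flow from the market network. For a vector $h'$ on the remaining arcs, let $\Pi(h')_{c,u}$ be its total on the arcs for $c$ and for worse options, taken over all students of group $u$ who list $c$. The map $\Pi$ is linear, and for any rounding $\bar h$,

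$$\Pi(h)_{c,u}=\sum_{s\in S_u}z_{sc},\qquad\Pi(\bar h)_{c,u}=|D_c(\mu)_u|.$$

Consider a unit flow $\chi$ around a simple cycle, where arcs may be traversed in either direction. By (i), each student node has at most one arc whose other end is not $o$. Every student on the cycle is therefore next to $o$ on the cycle, so the cycle contains at most two students. Each of them contributes to $\Pi(\chi)$ a vector with at most $L$ nonzero entries, all equal to $\pm1$. Hence

$$\|\Pi(\chi)\|_1\le2L,\qquad\|\Pi(\chi)\|_2\le2\sqrt L.$$

By the two balancing results, any finite family of simple cycles can be oriented so that the sum of their images under $\Pi$ has maximum norm at most $K$.

**Choice of the rounding.** Let $\mathcal P$ be the polytope of circulations between $\lfloor h\rfloor$ and $\lceil h\rceil$. Suppose $h'\in\mathcal P$ and $2^jh'$ is integral, where $j\ge1$. By flow conservation, every node meets an even number of arcs on which $2^jh'$ is odd. These arcs split into arc-disjoint simple cycles.

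Orient the cycles as above and send $2^{-j}$ around each. The result lies in $\mathcal P$, its entries are multiples of $2^{-(j-1)}$, and $\Pi$ has moved by at most $2^{-j}K$ in each coordinate. Repeating this step gives a rounding $\bar h$ with $\|\Pi(\bar h)-\Pi(h')\|_\infty\le K$.

By (F2), such points $h'$ are dense in $\mathcal P$. There are finitely many roundings, so one of them satisfies $\|\Pi(\bar h)-\Pi(h)\|_\infty\le K$. Since $w_{c,u}=(\Pi(h)_{c,u}-K)^+$, this rounding satisfies (2) with $k=2K$ at every school. Lemma 4 gives statement 1. ∎

## 8 Limits of Extra Seats and of Computation

Call a matching *$(k,b)$-balanced* if, at every school $c$, the set $\mu(c)$ has at most $q_c+b$ members, respects priorities within groups, and is balanced up to $k$ applicants for $D_c(\mu)$. The max-min ratio is computed with the original capacity. With two groups, Theorem 1 gives an $(m-1,0)$-balanced matching and Theorem 3 gives a $(2K,2)$-balanced matching. Both results of this section come from one construction.

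**Lemma 5.** *Let $H$ be an $m\times m$ zero-one matrix with zero diagonal. Let $N\ge1$ and $k,b\ge0$ be integers, let $\gamma\in\mathbb Z_{\ge0}^m$, and put $\tau=k+b+2$. There is a market with $m$ schools, two groups and only general seats in which every $(k,b)$-balanced matching yields a vector $\nu\in\{0,\dots,N\}^m$ such that $\theta=\nu+(H\nu-\gamma)/4$ satisfies*

$$\nu_i>0\ \Rightarrow\ \theta_i\le\tau,\qquad\nu_i<N\ \Rightarrow\ \theta_i\ge-\tau. \tag{5}$$

*Lists have length at most one plus the largest column sum of $H$. Building the market and reading off $\nu$ take time polynomial in $m,N,\tau$ and $\max_i\gamma_i$.*

*Proof.* Let $E=mN+\max_i\gamma_i$ and $M=(E+\tau)^2$. School $i$ has capacity $2M$. It is the first choice of $2M-\gamma_i$ students of group 1 and $2M$ students of group 2. These are its *local* students, and it ranks them above all others.

The *block* of school $j$ consists of its local students in positions $M-N+1,\dots,M$ of its priority order on group 1. After $j$, they list all schools $i$ with $H_{ij}=1$, in any order. No other student lists a second school.

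Take a $(k,b)$-balanced matching and fix a school $i$. Its pool has $2M$ members of group 2 and $2M+e_i$ members of group 1, where $|e_i|\le E$. Let $a_1,a_2$ be the numbers admitted, and let $\sigma_1,\sigma_2$ divide the $2M$ seats in proportion to the pool. By (1), $a_u\ge\sigma_u-k-1$ for both groups. Together with $a_1+a_2\le2M+b$, this gives $|a_1-\sigma_1|\le k+b+1$. Also

$$\sigma_1=\frac{2M(2M+e_i)}{4M+e_i}=M+\frac{e_i}4-\frac{e_i^2}{4(4M+e_i)},$$

and the last fraction lies in $[0,1]$. Therefore

$$|a_1-M-e_i/4|\le\tau. \tag{6}$$

In particular $a_1<2M-\gamma_i$, so every school admits only local students.

Let $\nu_j$ be the number of members of block $j$ rejected by school $j$. They are unmatched, so they belong to the pools of all schools on their lists. Hence $e_i=(H\nu)_i-\gamma_i$. Priorities within group 1 give $a_1\le M-\nu_i$ if $\nu_i>0$, and $a_1\ge M-\nu_i$ if $\nu_i<N$. Substituting into (6) gives (5). ∎

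### 8.1 The Square Root Is Necessary

**Theorem 4.** *Let $L$ be sufficiently large, and suppose $k+b+3<\sqrt L/16$. Some market with two groups, only general seats and lists of length at most $L$ has no $(k,b)$-balanced matching.*

*Proof.* By the prime number theorem for arithmetic progressions, there is a prime $m\equiv3\pmod4$ with $L\le m\le2L-1$. Let $H$ be the matrix of the Paley tournament, so $H_{ij}=1$ exactly when $i-j$ is a nonzero square modulo $m$. Its column sums are $(m-1)/2$, and $H+H^\top=J-I$, where $J$ is the all-ones matrix. It is circulant, hence normal, and its eigenvalues are $(m-1)/2$ and $(-1\pm\sqrt{-m})/2$. Thus $G=I+H/4$ satisfies

$$\xi^\top G\xi\ge\frac78\|\xi\|_2^2,\qquad\|G\xi\|_2\ge\frac{\sqrt m}8\|\xi\|_2\qquad\text{for all }\xi\in\mathbb R^m. \tag{7}$$

Let $N=2m+1$, let $\nu^*$ have all entries $m+\frac12$, and let $\gamma=\lfloor4G\nu^*\rfloor$. The market of Lemma 5 has lists of length at most $(m+1)/2\le L$. Suppose it has a $(k,b)$-balanced matching, and put $\xi=\nu-\nu^*$. Each $\theta_i$ differs from $(G\xi)_i$ by less than $1/4$. By assumption, $\tau+1<\sqrt m/16$.

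If $\xi_i>0$ then $\nu_i>0$, and if $\xi_i<0$ then $\nu_i<N$. So (5) gives $\xi_i(G\xi)_i\le(\tau+1)|\xi_i|$ for every $i$. Summing and using (7),

$$\frac78\|\xi\|_2^2\le(\tau+1)\sqrt m\,\|\xi\|_2.$$

Hence $\|\xi\|_2<m/14$, and $0<\nu_i<N$ for all $i$.

Both parts of (5) now apply, which gives $\|G\xi\|_2\le(\tau+1)\sqrt m<m/16$. But $\nu$ is integral, so $|\xi_i|\ge1/2$ for all $i$, and (7) gives $\|G\xi\|_2\ge m/16$. This is a contradiction. ∎

### 8.2 Hardness of Computation

A *threshold game* [Papadimitriou and Peng, 2021] is given by a directed graph without loops. For a profile $\pi\in[0,1]^V$, let $\Sigma_v$ be the sum of $\pi$ over the in-neighbors of $v$. The profile is an *$\varepsilon$-equilibrium* if $\pi_v\le\varepsilon$ whenever $\Sigma_v>\frac12+\varepsilon$, and $\pi_v\ge1-\varepsilon$ whenever $\Sigma_v<\frac12-\varepsilon$. Finding one is PPAD-hard for every $\varepsilon<1/6$ [Deligkas, Fearnley, Hollender and Melissourgos, 2022].

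**Theorem 5.** *Finding a matching as in Theorem 1, or as in Theorem 3, is PPAD-hard, even with two groups and only general seats.*

*Proof.* Given a threshold game, create 64 schools for each vertex. Put $H_{ij}=1$ when the vertex of $j$ is an in-neighbor of the vertex of $i$. Apply Lemma 5 with $k=8m$, $b=2$, $N=\tau+1$ and $\gamma_i=32N$. The market has polynomial size. Its lists have length at most $m$, so a matching from either theorem is $(k,b)$-balanced.

Let $\pi_v$ be the average of $\nu_j/N$ over the schools of $v$. For each school $i$ of $v$,

$$\theta_i=\nu_i+16N\big(\Sigma_v-\tfrac12\big).$$

If $\Sigma_v>5/8$, then $\theta_i>2N>\tau$ for all these schools, and (5) gives $\pi_v=0$. If $\Sigma_v<3/8$, then $\theta_i<-N<-\tau$, and (5) gives $\pi_v=1$. Thus $\pi$ is a $\frac18$-equilibrium. ∎

## 9 Conclusion

The four properties of Sun and Yokoo can be met throughout a market once balanced representation and justified envy-freeness are relaxed by a bounded number of applicants. The optimal worst-case number is exactly $m-1$ with fixed capacities, and $\Theta(\sqrt L)$ with one extra seat per group. Uniqueness is special to a single school, since ordinary stable matchings need not be unique. We make no claim about incentives. It would be useful to know which guarantees a strategy-proof mechanism can offer, and which natural classes of markets allow efficient computation.
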